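# A Short Proof and a Correction of the Limit Theorem for Semiparametric Partial Common Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Summary:** Wang, Luo, Zhao and Caffo estimate the eigenvectors shared by $n$ covariance matrices, each observed through $T$ samples, by ranking pooled eigenvectors with a "deviation from commonality" metric. Their main theorem gives the limits of this metric. We obtain the limits for $n\to\infty$ and for $T\to\infty$ from one elementary argument, in fixed dimension and for a mean covariance matrix with distinct positive eigenvalues. For $T\to\infty$, we prove their statement in full, without its fourth-moment assumption. For $n\to\infty$ with Gaussian data, the printed statement is false: for every $T$, there is a model satisfying its assumptions in which the selected vector is asymptotically orthogonal to the shared one. We give the correct limit and a necessary and sufficient condition for the printed conclusion. The same argument shows that a split-sample metric selects consistently for every $T\ge2$, without Gaussianity, when the number of shared eigenvectors is known and the covariance matrices have finite second moments. For $T=1$, no estimator is consistent throughout the model.

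**Key words:** Consistency; Identifiability; Partial common principal components; Sample splitting.

## 1. Introduction

Common principal component analysis describes several covariance matrices by a single set of eigenvectors (Flury, 1984). In its partial version, only $k$ of the $p$ eigenvectors are shared (Flury, 1987). An estimator must then decide which directions are the shared ones.

This decision has been approached in several ways. Schott (1999) and Crainiceanu et al. (2011) tied the shared structure to the largest eigenvalues. Xu et al. (2021) tested for partially shared eigenvectors among a fixed number of matrices, and Yoon et al. (2026) estimated a subspace shared by two high-dimensional spiked covariance matrices. The closest work is Wang et al. (2021), hereafter WLZC, who allowed arbitrary eigenvalue ranks and a growing number of matrices. Following Krzanowski (1984), they took the eigenvectors of the pooled sample covariance matrix as candidates. Their Theorem 1 says that $k$ candidates are consistent. Their main result, Theorem 2, says that a deviation from commonality metric separates those $k$ from the rest, either as $n\to\infty$ (part 1) or as $T\to\infty$ (part 2).

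In this paper, we derive the limits of the candidates and of the metric in about a page. The obstacle is that the metric averages over subjects along directions estimated from the same subjects, so its summands are dependent. We remove this dependence by moving the directions outside the average, which leaves a single average of Kronecker squares. Both asymptotic regimes then follow from the strong law of large numbers and compactness, together with one Gaussian moment when $T$ is fixed. No perturbation inequality, remainder expansion or variance bound is needed.

The argument proves Theorem 1 and Theorem 2(2) of WLZC at full strength. **We do not prove their Theorem 2(1) as printed, because it is false.** We determine exactly when its conclusion holds, and we recover that conclusion for all $T\ge2$ by a small change of metric. Our references to WLZC are to the bioRxiv version. Its proofs are in a separate supplement that was not available to us, and we know of no other proof, so we cannot offer a line-by-line comparison. We use none of its results.

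Section 2 gives the model. Section 3 states the results, and Section 4 discusses them. All proofs are in the Supporting Information at the end, where Sections S.1 and S.2 contain the whole of the main argument.

## 2. Model and assumptions

We observe $\mathbf y_{it}\in\mathbb R^p$ for subjects $i=1,\dots,n$ and times $t=1,\dots,T$, with $p\ge2$ fixed. Given $\boldsymbol\Sigma_i$, the observations of subject $i$ are independent and identically distributed (i.i.d.) with mean zero and covariance $\boldsymbol\Sigma_i$. The partial common principal component model is

$$
\boldsymbol\Sigma_i=\boldsymbol\Gamma\boldsymbol\Lambda_i\boldsymbol\Gamma^\top+\boldsymbol\Psi_i,\qquad \boldsymbol\Psi_i\boldsymbol\Gamma=\mathbf 0. \tag{1}
$$

Here $\boldsymbol\Gamma$ is a fixed $p\times k$ matrix with orthonormal columns, and $\boldsymbol\Lambda_i=\operatorname{diag}(\lambda_{i1},\dots,\lambda_{ik})$. The integer $k$ is maximal: no fixed unit vector orthogonal to $\boldsymbol\Gamma$ is almost surely an eigenvector of every $\boldsymbol\Sigma_i$.

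**Assumption A** (for $n\to\infty$):

1. $T\ge1$ is fixed.
2. The subjects $(\boldsymbol\Sigma_i,\mathbf y_{i1},\dots,\mathbf y_{iT})$ are i.i.d., and the entries of $\boldsymbol\Sigma_1$ have finite second moments.
3. $\mathbf M=E\boldsymbol\Sigma_1$ has distinct eigenvalues.
4. Given $\boldsymbol\Sigma_i$, the vectors $\mathbf y_{it}$ are Gaussian.

**Assumption B** (for $T\to\infty$):

1. $n$ and $\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_n$ are fixed.
2. $\mathbf M=n^{-1}\sum_i\boldsymbol\Sigma_i$ has distinct eigenvalues.

WLZC assume more. Their Assumption A also requires $\lambda_{i1},\dots,\lambda_{ik}$ to be independent, and $\boldsymbol\Psi_i$ and $E\boldsymbol\Psi_i$ to have rank $p-k$. Their Assumption B also requires finite fourth moments. Our theorems do not need these conditions, and our counterexamples satisfy all of their Assumption A.

To treat the two regimes together, let $\boldsymbol\Sigma$ denote $\boldsymbol\Sigma_1$ under Assumption A, and a uniform draw from $\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_n$ under Assumption B. In both cases $\mathbf M=E\boldsymbol\Sigma$. Write $\mu_1>\dots>\mu_p$ for the eigenvalues of $\mathbf M$ and $\mathbf u_1,\dots,\mathbf u_p$ for corresponding unit eigenvectors. Taking expectations in (1) shows that each column of $\boldsymbol\Gamma$ is an eigenvector of $\mathbf M$. Up to sign and order, these columns are therefore the $\mathbf u_j$ with $j$ in a set $K$ of size $k$. Statements about $j\notin K$ are void when $k=p$.

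## 3. Estimation

### 3.1 *Limits of the candidates and of the metric*

Let $\mathbf S_i=T^{-1}\sum_t\mathbf y_{it}\mathbf y_{it}^\top$ and $\overline{\mathbf S}=n^{-1}\sum_i\mathbf S_i$. The candidates are orthonormal eigenvectors $\widehat{\boldsymbol\gamma}_1,\dots,\widehat{\boldsymbol\gamma}_p$ of $\overline{\mathbf S}$, with eigenvalues $\widehat\mu_1\ge\dots\ge\widehat\mu_p$.

**THEOREM 1.** *Assume model (1) and either Assumption A(1)–(3) or Assumption B. Then, almost surely, $\widehat\mu_j\to\mu_j$ and $|\langle\widehat{\boldsymbol\gamma}_j,\mathbf u_j\rangle|\to1$ for every $j$.*

This is the classical consistency of sample eigenvectors (compare Anderson, 1963), and we include the standard compactness proof. Taking $j\in K$ gives Theorem 1 of WLZC, with almost sure convergence.

WLZC match each column of $\boldsymbol\Gamma$ to the candidate having the largest absolute inner product with it. By Theorem 1, almost surely the candidate matched to $\pm\mathbf u_j$ is eventually $\widehat{\boldsymbol\gamma}_j$. Their sets of matched and unmatched indices may thus be replaced by $K$ and its complement.

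Their estimator keeps the $k$ candidates with the smallest values of

$$
\operatorname{Dev}(j)=\frac1{p-1}\sum_{l\ne j}\frac{n^{-1}\sum_{i=1}^n(\widehat{\boldsymbol\gamma}_j^\top\mathbf S_i\widehat{\boldsymbol\gamma}_l)^2}{\widehat\mu_j\widehat\mu_l}. \tag{2}
$$

We take $\mu_p>0$ from here on. This loses nothing: if $\mu_p=0$, then $\mathbf u_p^\top\mathbf y_{it}=0$ almost surely, so $\widehat\mu_p=0$ and (2) is undefined. Put

$$
w_{jl}=\frac{\mathbf u_j^\top\boldsymbol\Sigma\mathbf u_l}{\sqrt{\mu_j\mu_l}},\qquad
b_j=\frac1{p-1}\sum_{l\ne j}E w_{jl}^2,\qquad
c_j=\frac1{p-1}\sum_{l\ne j}\operatorname{Cov}(w_{jj},w_{ll}).
$$

Note that $w_{jj}\ge0$ and $Ew_{jj}=1$. The number $b_j$ measures how far $\mathbf u_j$ is from being a common eigenvector. The number $c_j$ measures how the variance along $\mathbf u_j$ covaries, across subjects, with the variances along the other axes.

**THEOREM 2.** *Assume model (1), $\mu_p>0$, and either Assumption A or Assumption B. Then $b_j=0$ for $j\in K$ and $b_j>0$ for $j\notin K$. Moreover, for every $j$:*

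*(1) Under Assumption A, as $n\to\infty$,*

$$
\operatorname{Dev}(j)\xrightarrow{a.s.}\frac1T+\frac{(T+1)b_j+c_j}{T}.
$$

*(2) Under Assumption B, as $T\to\infty$,*

$$
\operatorname{Dev}(j)\xrightarrow{a.s.}b_j .
$$

Part (2) gives Theorem 2(2) of WLZC. The metric tends to zero on $K$, and its minimum outside $K$ tends to the positive constant $\widetilde C=\min_{j\notin K}b_j$.

### 3.2 *The number of samples per subject is fixed*

Theorem 2(1) of WLZC asserts that, as $n\to\infty$,

$$
\operatorname{Dev}(j)\xrightarrow{P}\frac1T\quad(j\in K),\qquad
\min_{j\notin K}\operatorname{Dev}(j)\xrightarrow{P}\frac1T+C\quad\text{for some }C>0. \tag{3}
$$

Our formula shows exactly when this is so.

**COROLLARY 1.** *Assume model (1), $\mu_p>0$ and Assumption A. Then (3) holds if and only if*

$$
\text{(a) } c_j=0\ \text{ for all } j\in K,\qquad
\text{(b) } (T+1)b_j+c_j>0\ \text{ for all } j\notin K.
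$$

*In that case the convergence is almost sure, and $C=\min_{j\notin K}\{(T+1)b_j+c_j\}/T$. Condition (a) holds if $\lambda_{i1},\dots,\lambda_{ik},\boldsymbol\Psi_i$ are independent. Condition (b) holds if each $j\notin K$ satisfies $c_j\ge-b_j$ or $T+1>1/b_j$.*

Independence between $\boldsymbol\Lambda_i$ and $\boldsymbol\Psi_i$ is not listed by WLZC, but may well have been intended. It gives (a), and then (3) holds for all $T$ above a threshold that depends on the law of $\boldsymbol\Sigma$. It does not give (b) for a prescribed $T$. That condition can fail even when every eigenvalue is deterministic.

**PROPOSITION 1.** *For every $T\ge1$, there is a model with $p=3$ and $k=1$ that satisfies Assumption A of WLZC and has the following properties. Every $\boldsymbol\Sigma_i$ has eigenvalues $4,3,1$, and the common eigenvector belongs to the eigenvalue $4$. The limits in (3) hold with $C<0$. The inner product of the selected candidate with the common eigenvector tends to zero almost surely.*

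### 3.3 *A split-sample metric*

The term $c_j$ arises because (2) squares the sampling error of $\mathbf S_i$. A familiar remedy is to multiply independent estimates instead; see, for example, Chen and Qin (2010) and Yata and Aoshima (2010). For $T\ge2$, let $\mathbf S_i^{(1)}$ and $\mathbf S_i^{(2)}$ be the averages of $\mathbf y_{it}\mathbf y_{it}^\top$ over $t\le\lfloor T/2\rfloor$ and over $t>\lfloor T/2\rfloor$. Keeping the same candidates, define

$$
\operatorname{Dev}^*(j)=\frac1{p-1}\sum_{l\ne j}\frac{n^{-1}\sum_{i=1}^n(\widehat{\boldsymbol\gamma}_j^\top\mathbf S_i^{(1)}\widehat{\boldsymbol\gamma}_l)(\widehat{\boldsymbol\gamma}_j^\top\mathbf S_i^{(2)}\widehat{\boldsymbol\gamma}_l)}{\widehat\mu_j\widehat\mu_l}.
$$

**THEOREM 3.** *Assume model (1), $\mu_p>0$, and either Assumption A(1)–(3) with $T\ge2$ or Assumption B. Then $\operatorname{Dev}^*(j)\to b_j$ almost surely for every $j$. Consequently, almost surely, the $k$ smallest values of $\operatorname{Dev}^*$ are eventually those indexed by $K$.*

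Thus $1/T+\operatorname{Dev}^*$ satisfies both conclusions of Theorem 2 of WLZC for $T\ge2$. It does so without Gaussianity and without independence among the eigenvalues. The restriction $T\ge2$ cannot be removed by any choice of method.

**PROPOSITION 2.** *Let $T=1$, $p=3$ and $k=1$. There are two models that satisfy Assumption A of WLZC, with $\boldsymbol\Lambda_i$ independent of $\boldsymbol\Psi_i$, whose common eigenvectors are orthogonal and whose data have the same distribution. Hence no estimator of the common eigenvector is consistent in both.*

## 4. Discussion

The metric (2) depends on the data only through the averages of $\mathbf S_i$ and $\mathbf S_i\otimes\mathbf S_i$. This is why one argument covers both regimes. They differ only in whether the sampling error of $\mathbf S_i$ survives in the limit.

Proposition 1 does not conflict with the separation seen in the simulations of WLZC, where the individual eigenvectors are drawn at random from the orthogonal complement of $\boldsymbol\Gamma$. Suppose that this draw is uniform. For distinct $j,l\notin K$, a rotation by $45^\circ$ shows that $w_{jl}$ has the law of $(w_{jj}-w_{ll})/2$. It follows that $\operatorname{Cov}(w_{jj},w_{ll})\ge-Ew_{jl}^2$, and with independent eigenvalues this gives the favorable inequality $c_j\ge-b_j$. Such a design has tied eigenvalues in $\mathbf M$, however, so it lies outside Assumption A.

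We have treated only fixed $p$ and conditionally independent observations, and our selection results take $k$ as known. We have not examined the sequential test for $k$ or its calibration, which is the subject of Theorem 3 of WLZC. Calibrating such a test for $\operatorname{Dev}^*$ is a natural next step.

## Supporting Information

We use two classical facts. The strong law says that averages of i.i.d. integrable variables converge almost surely to their mean. The formula of Isserlis (1918) says that a centered Gaussian pair $(X,Y)$ satisfies $E(X^2Y^2)=EX^2\,EY^2+2\{E(XY)\}^2$.

### S.1 *Proof of Theorem 1*

Under Assumption A(1)–(3), the $\mathbf S_i$ are i.i.d. with mean $\mathbf M$. Under Assumption B, the strong law gives $\mathbf S_i\to\boldsymbol\Sigma_i$ for each $i$. In both cases $\overline{\mathbf S}\to\mathbf M$ almost surely. Fix an outcome where this holds.

The vectors $\widehat{\boldsymbol\gamma}_j$ and the numbers $\widehat\mu_j$ stay bounded. Pass to the limit in $\overline{\mathbf S}\widehat{\boldsymbol\gamma}_j=\widehat\mu_j\widehat{\boldsymbol\gamma}_j$ along any subsequence on which they all converge. The result is an orthonormal eigenbasis of $\mathbf M$ with nonincreasing eigenvalues. Since the eigenvalues of $\mathbf M$ are distinct, its $j$th pair is $(\pm\mathbf u_j,\mu_j)$. The Kronecker square removes the sign, so along the whole sequence

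$$
\widehat\mu_j\to\mu_j,\qquad
\widehat{\boldsymbol\gamma}_j\otimes\widehat{\boldsymbol\gamma}_j\to\mathbf u_j\otimes\mathbf u_j. \tag{4}
$$

Taking the inner product with $\mathbf u_j\otimes\mathbf u_j$ gives $\langle\widehat{\boldsymbol\gamma}_j,\mathbf u_j\rangle^2\to1$. ∎

### S.2 *Proof of Theorem 2*

*The zeros of $b_j$.* We have $b_j=0$ exactly when $\boldsymbol\Sigma\mathbf u_j$ is almost surely orthogonal to every $\mathbf u_l$ with $l\ne j$. Equivalently, $\mathbf u_j$ is almost surely an eigenvector of every $\boldsymbol\Sigma_i$. This holds for $j\in K$ by (1). For $j\notin K$, the vector $\mathbf u_j$ is orthogonal to $\boldsymbol\Gamma$, and the maximality of $k$ rules it out.

*Convergence.* Put $\mathbf S=\mathbf S_1$ under Assumption A and $\mathbf S=\boldsymbol\Sigma$ under Assumption B. Then

$$
\widehat{\mathbf Q}=\frac1n\sum_{i=1}^n\mathbf S_i\otimes\mathbf S_i\xrightarrow{a.s.}E(\mathbf S\otimes\mathbf S).
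$$

Under Assumption B, this follows from $\mathbf S_i\to\boldsymbol\Sigma_i$. Under Assumption A, it is the strong law, which applies because the entries of $\mathbf S_1\otimes\mathbf S_1$ are quartic in the data and $E\|\mathbf y_{11}\|^4\le3E(\operatorname{tr}\boldsymbol\Sigma)^2<\infty$ by Isserlis' formula. Together with (4), this gives

$$
\operatorname{Dev}(j)=\frac1{p-1}\sum_{l\ne j}\frac{(\widehat{\boldsymbol\gamma}_j\otimes\widehat{\boldsymbol\gamma}_j)^\top\widehat{\mathbf Q}\,(\widehat{\boldsymbol\gamma}_l\otimes\widehat{\boldsymbol\gamma}_l)}{\widehat\mu_j\widehat\mu_l}
\xrightarrow{a.s.}\frac1{p-1}\sum_{l\ne j}\frac{E(\mathbf u_j^\top\mathbf S\mathbf u_l)^2}{\mu_j\mu_l}. \tag{5}
$$

*The value of the limit.* Under Assumption B, the right side of (5) is $b_j$ by definition. Under Assumption A, condition on $\boldsymbol\Sigma$. Then $\mathbf u_j^\top\mathbf S\mathbf u_l/\sqrt{\mu_j\mu_l}$ is the average of $T$ independent copies of $z_jz_l$, where $\mathbf z$ is centered Gaussian with covariance matrix $(w_{jl})$. This product has mean $w_{jl}$ and, by Isserlis' formula, variance $w_{jl}^2+w_{jj}w_{ll}$. Since $Ew_{jj}=Ew_{ll}=1$,

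$$
\frac{E(\mathbf u_j^\top\mathbf S\mathbf u_l)^2}{\mu_j\mu_l}
=Ew_{jl}^2+\frac{Ew_{jl}^2+1+\operatorname{Cov}(w_{jj},w_{ll})}{T}.
$$

Averaging over $l\ne j$ proves part (1). ∎

### S.3 *Proof of Corollary 1*

The equivalence and the value of $C$ follow by comparing (3) with Theorem 2(1).

For $j\in K$, the variable $w_{jj}$ is a fixed multiple of one common eigenvalue. Each $w_{ll}$ with $l\neq j$ is a function of another common eigenvalue or of $\boldsymbol\Psi_1$. Independence therefore gives $c_j=0$.

For $j\notin K$, the inequality $c_j\ge-b_j$ gives $(T+1)b_j+c_j\ge Tb_j>0$. Also $\operatorname{Cov}(w_{jj},w_{ll})=E(w_{jj}w_{ll})-1\ge-1$, so $c_j\ge-1$ always. Hence $(T+1)b_j>1$ suffices as well. ∎

### S.4 *Proof of Proposition 1*

Let $\xi$ and $\eta$ be independent random signs with $E\xi=1/2$ and $E\eta=0$, so that $\operatorname{Var}\xi=3/4$. Choose $\alpha,\beta>0$ with $\beta^2=1/(2T+3)$ and $\alpha^2=1-\beta^2$. Then $(T+1)\beta^2=\alpha^2/2$. Take Gaussian data whose covariance matrices are i.i.d. copies of

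$$
\boldsymbol\Sigma=\begin{pmatrix}4&0&0\\0&2+\alpha\xi&\beta\eta\\0&\beta\eta&2-\alpha\xi\end{pmatrix}.
$$

The eigenvalues of $\boldsymbol\Sigma$ are $4,3,1$, and $\mathbf M=\operatorname{diag}(4,\,2+\alpha/2,\,2-\alpha/2)$ has distinct positive eigenvalues. A common eigenvector is an eigenvector of $\mathbf M$, hence a coordinate vector up to sign. Since $\beta\ne0$, only $\mathbf e_1$ qualifies. Thus $k=1$, and Assumption A of WLZC holds.

Let $m=\mu_2\mu_3$. Directly from the definitions,

$$
b_1=c_1=0,\qquad b_2=b_3=\frac{\beta^2}{2m},\qquad c_2=c_3=-\frac{3\alpha^2}{8m}.
$$

By Theorem 2, almost surely,

$$
\operatorname{Dev}(1)\to\frac1T,\qquad
\operatorname{Dev}(2),\ \operatorname{Dev}(3)\to\frac1T-\frac{\alpha^2}{8mT}.
$$

The selected candidate is therefore eventually $\widehat{\boldsymbol\gamma}_2$ or $\widehat{\boldsymbol\gamma}_3$. Both are asymptotically orthogonal to $\mathbf e_1$ by Theorem 1. ∎

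### S.5 *Proof of Theorem 3*

The metric $\operatorname{Dev}^*(j)$ is the middle expression in (5) with $\widehat{\mathbf Q}$ replaced by $n^{-1}\sum_i\mathbf S_i^{(1)}\otimes\mathbf S_i^{(2)}$. This average tends to $E(\boldsymbol\Sigma\otimes\boldsymbol\Sigma)$ almost surely in both regimes.

Under Assumption B, both factors tend to $\boldsymbol\Sigma_i$. Under Assumption A(1)–(3), the factors are independent given $\boldsymbol\Sigma_i$, each with conditional mean $\boldsymbol\Sigma_i$. The strong law applies because every entry of their Kronecker product is bounded in absolute value by $\operatorname{tr}\mathbf S_i^{(1)}\operatorname{tr}\mathbf S_i^{(2)}$, whose mean is $E(\operatorname{tr}\boldsymbol\Sigma)^2<\infty$.

Now (4) gives $\operatorname{Dev}^*(j)\to b_j$. The first paragraph of S.2, which does not use Gaussianity, shows that $b_j$ is zero on $K$ and positive elsewhere. ∎

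### S.6 *Proof of Proposition 2*

Ge et al. (2015, Appendix A.3) observed that the fourth moments of a centered Gaussian mixture need not determine the second moments of its random covariance matrix. Here we need two mixtures that agree in their entire distribution. For $T=1$, the characteristic function of an observation is $E\exp(-\mathbf x^\top\boldsymbol\Sigma\mathbf x/2)$. It is therefore enough to match the law of $\mathbf x^\top\boldsymbol\Sigma\mathbf x$ for each fixed $\mathbf x$.

Let $\boldsymbol\theta$ be uniform on $[-1,1]^3$, and put $\mathbf D=\operatorname{diag}(4,3,2)+\operatorname{diag}(\theta_1,\theta_2,\theta_3)$. Define $\boldsymbol\Sigma$ to equal $\mathbf D$, except that on the event $\theta_1^2+\theta_2^2\le1$ we make the replacement

$$
\begin{pmatrix}\theta_1&0\\0&\theta_2\end{pmatrix}\ \longmapsto\ \begin{pmatrix}\theta_1&\theta_2/\sqrt2\\\theta_2/\sqrt2&-\theta_1\end{pmatrix}
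$$

in the second summand. The quadratic forms of these blocks are the inner products of $(\theta_1,\theta_2)$ with $(x_1^2,x_2^2)$ and with $(x_1^2-x_2^2,\sqrt2\,x_1x_2)$. These two vectors have the same length. Given the event and $\theta_3$, the pair $(\theta_1,\theta_2)$ is uniform on the unit disc, hence rotation invariant. So $\mathbf x^\top\boldsymbol\Sigma\mathbf x$ has the law of $\mathbf x^\top\mathbf D\mathbf x$.

The random summand of $\boldsymbol\Sigma$ has mean zero and operator norm at most one. Thus $\boldsymbol\Sigma$ is bounded and positive definite, with $\mathbf M=\operatorname{diag}(4,3,2)$. Its $(1,2)$ entry is nonzero with positive probability, so its only common eigenvector is $\pm\mathbf e_3$. The corresponding eigenvalue $2+\theta_3$ is independent of the remaining block. All the stated assumptions hold.

Making the replacement in coordinates $2,3$ instead gives a second such model, with common eigenvector $\pm\mathbf e_1$ and the same distribution of the data. A unit-vector estimator consistent in both would satisfy $|\langle\widehat{\boldsymbol\gamma},\mathbf e_1\rangle|\to1$ and $|\langle\widehat{\boldsymbol\gamma},\mathbf e_3\rangle|\to1$ in probability under this one distribution, which is impossible. ∎
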